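# Unknown Baselines Limit Goodness-of-fit Testing in Copula Regression for Bivariate Interval-Censored Data: The Exact Minimax Rate for Smoothness $1\le s<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula regression predicts joint progression probabilities from bivariate interval-censored data, and the predictions depend on the chosen copula family. We determine how accurately a real analytic family can be tested against all other copulas when the margins follow semiparametric transformation models. We assume a continuous covariate, a bounded number of separated random visits, a design with suitably bounded densities, and unknown log baseline functions of Hölder order $1\le s<2$. The minimax separation rate in $L_2$, on a region covered by the design, is then
$$n^{-s/(2s+1)}(\log n)^{-(s+1)/(2s+1)}.$$
In contrast, the rate $n^{-2/5}$ is attainable up to logarithms if the baselines are known, if $s\ge2$, or if there are no covariates. Thus a nuisance function slows every test by a power of $n$, although its first-order effect on the null residuals can be removed. The optimal test extrapolates across bandwidths, and it detects departures smaller than the usual estimation error of the baselines.

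*Key words:* Bivariate; Copula; Goodness of fit; Interval-censored; Minimax testing; Semiparametric.

## 1. Introduction

In a disease of paired organs, each patient has two dependent event times. The patient is examined only at visits, so each time is known only to lie before, between or after them. Questions about both organs, such as the chance that neither eye progresses within five years, require a model for the dependence.

Sun and Ding (2021) addressed such questions for age-related macular degeneration. They joined semiparametric transformation margins with a two-parameter Archimedean copula, estimated the model by sieve maximum likelihood, and predicted joint progression-free probabilities. They left open the construction of a formal goodness-of-fit test, particularly in the regression setting. We study this problem and ask how small an error in the copula any test can detect.

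Several approaches to model checking are available. Zhang and others (2016) compared in-sample and out-of-sample copula likelihoods. Sun, Cheng and Ding (2023) gave an information ratio test that allows interval censoring. These tests target a scalar summary of misspecification. Koul and Yi (2006) and Escanciano and de Uña-Álvarez (2026) constructed omnibus tests of parametric distributions from current status data, the latter with orthogonal scores. Hu, Zhou and Sun (2017) instead approximated the copula by a sieve. To our knowledge, none of these works gives a detection limit for the semiparametric copula regression model.

Minimax testing theory provides such limits for regression functions with observed arguments (Ingster and Suslina, 2003). One mixed derivative gives the rate $n^{-2/5}$ up to logarithms (Ingster and Sapatinas, 2009), and finite-dimensional null parameters do not alter the rates (Horowitz and Spokoiny, 2001; Guerre and Lavergne, 2002). The arguments of a copula, however, are survival probabilities that involve unknown functions. Mammen, Rothe and Schienle (2012) analysed regression estimators with such generated covariates. We know of no corresponding sharp result for testing.

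We show that the unknown baselines change the problem. Suppose that there is a continuous covariate and that the log baselines have smoothness $1\le s<2$. Under the design and analyticity conditions in Appendix A, the exact separation rate is
$$\delta_n=\frac{1}{\log n}\Big(\frac{\log n}{n}\Big)^{s/(2s+1)}. \tag{1.1}$$
For Lipschitz baselines this is $n^{-1/3}(\log n)^{-2/3}$. The alternative copula is arbitrary and need not have a density.

The mechanism is as follows. Consider a ripple of wavelength $d$ in a smooth copula. Its height is of order at most $d$, so it can be seen only by pooling many subjects whose survival probabilities agree to within $d$. With a continuous covariate these subjects are examined at different times, and matching them requires the baseline. Small local errors in the baseline randomize the phase of the ripple. Our lower bound shows when the phase is lost, and our test recovers it up to that point.

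Section 2 defines the model and the testing problem. Section 3 gives the test and the main results, and Section 4 discusses them. The regularity conditions and proofs are in the appendices.

## 2. Notation and Model

### 2.1 Copula model with transformation margins

Let $T_1,T_2$ be the event times and $Z=(Z_1,Z_2)$ the covariates. The model of Sun and Ding (2021) can be written as
$$pr(T_1>t_1,T_2>t_2\mid Z)=C\{S_1(t_1\mid Z),S_2(t_2\mid Z)\},\qquad S_j(t\mid Z)=\Psi_j\{H_j(t)+Z_j^T\beta_j\}.$$
Here $H_j=\log\Lambda_j$ is an unknown log baseline, and $\Psi_j(x)=\exp\{-G_j(e^x)\}$ is known. Proportional hazards and proportional odds are special cases. The marginal parameter $\eta=(\beta_1,\beta_2,H_1,H_2)$ ranges over a class $\mathcal E$ in which each $H_j$ has Hölder order $s$.

### 2.2 General interval censoring

Margin $j$ is examined at times $U_{j1}<\dots<U_{jN_j}$ in a compact interval $\mathcal T$, where $N_j\ge1$ may be random. The margins may share their visits. The schedule $\mathcal U$ is independent of $(T_1,T_2)$ given $Z$. For $n$ independent subjects we observe $Z$, $\mathcal U$ and all the indicators $1(T_j>U_{jl})$.

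The vector $V$ with coordinates $V_j=S_j(T_j\mid Z)$ has distribution function $C$ and is independent of $(Z,\mathcal U)$. The values $S_j(U_{jl}\mid Z)$ cut the unit square into cells. A subject's likelihood is the $C$-mass of the cell containing $V$.

Our test selects one visit $U_j$ for each margin, by a possibly randomized rule based on $(Z,\mathcal U)$. Put
$$Y_j=1(T_j>U_j),\qquad X_j=H_j(U_j)+Z_j^T\beta_j,\qquad \Psi(x)=(\Psi_1(x_1),\Psi_2(x_2)).$$
The lower bounds allow tests that use all the visits.

### 2.3 The testing problem

Let $\{C_\theta:\theta\in\Theta\}$ be the family under test. Let $\Omega$ be a bounded open set on which $X=(X_1,X_2)$ has a positive density, and let $W\subset\Omega$ be compact with nonempty interior. We measure lack of fit by
$$\Delta(C)=\inf_{\theta\in\Theta}\|(C-C_\theta)\circ\Psi\|_{L_2(W)},$$
the $L_2$ error in the joint survival probability over $W$. The minimax risk is
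$$\mathcal R_n(\rho)=\inf_{\text{tests}}\Big\{\sup_{\theta,\,\eta}pr(\text{reject})+\sup_{\Delta(C)\ge\rho,\ \eta}pr(\text{accept})\Big\},$$
where $\eta$ ranges over $\mathcal E$ and $C$ over all copulas.

## 3. Testing and Inference

Unless stated otherwise, $1\le s<2$. Write
$$b=(\log n/n)^{1/(2s+1)},\qquad \sigma=b^s,\qquad \delta=\delta_n=\sigma/\log n,$$
so that $nb\sigma^2=\log n$. Let $\iota=\sqrt{-1}$. After rescaling the argument of $\Psi_j$, we may assume that $\overline\Omega\subset(-\pi,\pi)^2$.

### 3.1 Orthogonal residuals and Fourier features

Given a pilot estimate $\tilde\eta$, let $\tilde X$ be the corresponding value of $X$, and put $\tilde v=\Psi(\tilde X)$. Define
$$\xi(\theta)=Y_1Y_2-C_\theta(\tilde v)-\sum_{j=1}^2\partial_jC_\theta(\tilde v)(Y_j-\tilde v_j).$$
With $h=(C-C_\theta)\circ\Psi$, Taylor's theorem gives
$$E\{\xi(\theta)\mid Z,U_1,U_2\}=h(X)+O(|\tilde X-X|^2). \tag{3.1}$$

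Fix a small constant $\gamma\in(0,1]$ and put $\omega=\gamma/\delta$. We would like to correlate $\xi$ with the features $e^{-\iota k\cdot X}$ for $k$ in
$$\mathcal K=\{k\in\mathbb Z^2:\ |k_1|,|k_2|\le\omega,\ |k_1k_2|\le\omega\log^2n\},\qquad D=|\mathcal K|=O(\omega\log^3n).$$
The difficulty is that the pilot's error rate $n^{-s/(2s+1)}$ exceeds the shortest wavelength. We therefore estimate the features themselves.

### 3.2 Test procedure

Use five independent subsamples $I_0,\dots,I_4$. We let each have size $n$, which affects only constants. Put $\varepsilon=(2-s)/100$ and $P=\lceil\varepsilon\log n\rceil$. Let $\chi=\chi_0^4$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one near $W$, and has compact support in $\Omega$. All nets below are taken of minimal size.

1. **Pilot.** On $I_0$, minimize $\sum_{i,j}\{Y_{ij}-\Psi_j(X_{ij})\}^2$ over an $n^{-s/(2s+1)}$-net of $\mathcal E$ in the supremum norm. Call the minimizer $\tilde\eta$. Let $\mathcal B_n$ be a $(\sigma/\log^2n)$-net of the ball of radius $\sigma$ about $\tilde\beta$.

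2. **Smoothers.** Divide $\mathcal T$ into $\lceil1/b\rceil$ equal slabs. For $l=0,\dots,l_*=\lceil2\log_2\log n\rceil$, divide each slab into $2^l$ equal pieces. For margin $j$ use the sample $I_j$. Let $w_{li}(t)$ be the weight of subject $i$ in the least squares line fitted on the level-$l$ piece containing $t$ and evaluated at $t$. If some line is undefined, accept. Put
$$w_i(t,z)=w_{0i}(t)+\sum_{l=1}^{l_*}z^l\{w_{li}(t)-w_{l-1,i}(t)\}.$$

3. **Features.** For $\check\beta\in\mathcal B_n$ and $i\in I_j$, form
$$R_i=\tilde X_{ij}+\frac{Y_{ij}-\Psi_j(\tilde X_{ij})}{\Psi_j'(\tilde X_{ij})}-Z_{ij}^T\check\beta_j,$$
$$Q_j(k,t,z)=e^{-\iota k\tilde H_j(t)}\prod_{i\in I_j}\big[1-\iota k\,w_i(t,z)\{R_i-\tilde H_j(t)\}\big].$$
For $p=0,\dots,P$, let $z_p=p/(2P)$ and $c_p=\prod_{q\ne p}(1-z_q)/(z_p-z_q)$. The feature vector $\phi=(\phi_k)_{k\in\mathcal K}$ of a new subject is
$$\phi_k=\chi(\tilde X)\sum_{p=0}^Pc_p\prod_{j=1}^2e^{-\iota k_jZ_j^T\check\beta_j}\,Q_j(k_j,U_j,z_p).$$

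4. **Decision.** Let $\hat m_3$ and $\hat m_4$ be the averages of $\xi(\theta)\phi$ over $I_3$ and $I_4$. With $\Theta_n$ an $n^{-1}$-net of $\Theta$, reject when
$$\min_{\theta\in\Theta_n}\ \max_{\check\beta\in\mathcal B_n}\ \operatorname{Re}\langle\hat m_3,\hat m_4\rangle>\delta^2.$$

The product in Step 3 removes the attenuation caused by estimation noise, in the spirit of Stefanski (1989). At $z=1$ the smoother has negligible bias but too much variance, so we extrapolate to $z=1$ from $0\le z\le1/2$. This resembles simulation-extrapolation (Cook and Stefanski, 1994). Logarithmic gains from polynomial approximation go back to Lepski, Nemirovski and Spokoiny (1999).

### 3.3 Asymptotic properties

Conditions 1–5 are stated in Appendix A. In order, they require Hölder baselines and analytic links, an analytic null family, a design that covers $\Omega$, a continuous covariate, and boundedly many separated random visits.

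**Theorem 1** (Lower bound). *Assume Conditions 1–5 with $1\le s<2$. There is $c>0$ such that $\mathcal R_n(c\delta_n)\to1$.*

At this separation no test does asymptotically better than guessing. The proof keeps $\beta$ and $\theta$ fixed, so knowing them does not help. It also perturbs both baselines by the same function, so it covers models with a common baseline.

**Theorem 2** (Attainment). *Assume Conditions 1–4 with $1\le s<2$, and fix $\gamma$ sufficiently small. There is $M<\infty$ such that the test of Section 3.2 has type I error tending to zero uniformly over $\Theta\times\mathcal E$, and type II error tending to zero uniformly over $\eta\in\mathcal E$ and copulas with $\Delta(C)\ge M\delta_n$.*

Under Conditions 1–5, the two theorems identify (1.1) as the minimax separation rate. The following comparison locates the cause of the slow rate.

**Proposition 3** (Comparison cases).

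*(a) Assume Conditions 1–3. If $s\ge2$, or the baselines are known, or there are no covariates, then $\mathcal R_n(Mn^{-2/5}\log^2n)\to0$ for some $M$.*

*(b) Under Conditions 1–5 with any $s\ge1$, $\liminf\mathcal R_n(cn^{-2/5})\ge1/2$ for some $c>0$.*

The polynomial loss therefore needs both a covariate and an unknown baseline. Part (b) shows that (1.1) cannot be the rate when $s\ge2$.

## 4. Conclusion and Discussion

We have given an omnibus test of the copula in the regression model of Sun and Ding (2021). With a continuous covariate and $1\le s<2$, it is rate optimal under our conditions. In this range the smoothness of the baselines determines how well the dependence can be checked. Orthogonal residuals protect the level of a test, but no construction restores the power available with known baselines.

The results are asymptotic, and we have not studied finite samples. The test uses $s$ and the constants in the conditions. We assume that the marginal models are correct and that the copula does not vary with the covariates. For $s\ge2$ our bounds agree only up to logarithms. Adaptation to unknown $s$ at the exact rate is left open.

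## Appendix A. Regularity conditions

The law of $(Z,\mathcal U,U_1,U_2)$ is fixed.

**Condition 1.** Each $\Psi_j:\mathbb R\to(0,1)$ is real analytic with $\Psi_j'<0$, and $Z$ is bounded. For constants $\lambda,L>0$ and $s\ge1$,
$$\mathcal E=\{\eta:\ |\beta-\beta^0|\le\lambda,\ \|H_j-H_j^0\|_\infty\le\lambda,\ H_j'\ge1/L,\ \|H_j\|_{s}\le L\}.$$
Here $\|\cdot\|_s$ is the Hölder norm on $\mathcal T$, which is the Lipschitz norm when $s=1$. The centre $H_j^0$ satisfies the last two inequalities with a smaller $L$.

**Condition 2.** The set $\Theta$ is a compact subset of a Euclidean space, and $(\theta,v)\mapsto C_\theta(v)$ is real analytic on a neighbourhood of $\Theta\times(0,1)^2$. Some member $C_0$ of the family has a positive density on $(0,1)^2$.

**Condition 3.** On $\Omega$, $X$ has a density bounded above and away from zero, uniformly over $\mathcal E$. Each $U_j$ has a density bounded above and away from zero on $\mathcal T$. If covariates are present, $E\operatorname{var}(Z_j\mid U_j)$ is nonsingular.

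**Condition 4.** For $j=1,2$, $(X,U_j)$ has a bounded density on $\Omega\times\mathcal T$, uniformly over $\mathcal E$. Given $\mathcal U$, $Z_1^T\beta_1^0$ has a uniformly bounded density.

**Condition 5.** The numbers $N_j$ are bounded, and each visit time has a bounded density. Successive visits of a margin are separated by at least a fixed positive gap.

Condition 2 holds for the family of Sun and Ding with $\theta=(\alpha,1/\kappa)$ in a compact subset of $(0,1]\times[0,\infty)$. This includes the Clayton and Gumbel boundaries, because $(v^{-x}-1)/x$ and $\log(1+xy)/x$ are analytic and positive at $x=0$ for $0<v<1$ and $y>0$.

Two designs illustrate Conditions 3–5. In the first, both eyes share two visits, which are assigned to the margins in random order. The pair $(U_1,U_2)$ is uniform outside a narrow diagonal band, and $Z_1=Z_2$ is an independent uniform scalar. In the second, there is one common uniform visit and an independent pair $(Z_1,Z_2)$ uniform on a square. In both, take $\beta_j^0\ne0$, $\lambda$ small, and $\Omega$ a suitable small disc.

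Below, $c$ and $K$ are positive constants that may change from line to line. All orders are uniform in $(C,\eta,\theta)$, and $n$ is large.

## Appendix B. Proof of Theorem 1

We construct priors on the null and the alternative whose mixture laws merge in total variation. The second moment method (Ingster and Suslina, 2003) is applied conditionally on part of the data. The random phases play a role similar to the unknown shifts in multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020).

We use the following consequence of Bakry and Émery (1985) and Bobkov and Götze (1999, Theorem 2.1). If a law on an open convex set has density $e^{-\Phi}$ with $\nabla^2\Phi\succeq JI$, then every Lipschitz $F$ satisfies
$$Ee^{F-EF}\le Ee^{|\nabla F|^2/J}. \tag{B.1}$$

In this appendix $\sigma$ denotes $\tau b^s$ for a small fixed $\tau>0$. Put
$$J=\lceil K_1\log n\rceil,\qquad d=\sigma/(K_2J)\asymp\delta_n.$$
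The constants $K_1\ge1$ and $K_2\ge4$ will be chosen large. The generic constant $K$ does not depend on them.

**Step 1: the baselines.** Let $\psi$ be smooth, with values in $[0,1]$, support in $(-1,1)$, and $\psi=1$ on $[-1/2,1/2]$. Set $\beta=\beta^0$ and
$$H_j^a(t)=H_j^0(t)+\sigma\sum_ka_k\psi(t/b-k).$$
The $O(1/b)$ relevant coefficients $a_k$ are independent, with density proportional to $(1-a_k^2)^J$ on $(-1,1)$. The perturbation has Hölder norm and derivative at most $K\tau$, so the parameter lies in $\mathcal E$. We use this prior under both hypotheses.

**Step 2: the copulas.** Fix a square $W_0\subset W$. Choose $u>0$ so that all possible values of $S_j(t\mid Z)$ for $t\in\mathcal T$, and both coordinates of $\Psi(W_0)$, lie in $[3u,1-3u]$.

Let $\nu_1$ be uniform on $[u,1-u]$, let $\nu_2$ be uniform on $[u,2u]\cup[1-2u,1-u]$, and put $\nu=\nu_1\otimes\nu_2$. Choose $p_0>0$ with $p_0\nu\le C_0/2$ as measures, and write
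$$C_0=(1-p_0)\nu_0+p_0\nu.$$

Let $\zeta$ be the indicator of $[-1/2,1/2]$ convolved with $J$ uniform densities on $[-1/(4J),1/(4J)]$. It is supported in $[-3/4,3/4]$, equals one on $[-1/4,1/4]$, and satisfies $|\zeta^{(r)}|\le(4J)^r$ for $r\le J$.

Pack the first side of $W_0$ with disjoint intervals $(x_l-\sigma,x_l+\sigma)$. For independent uniform signs $e=(e_l)$, define
$$f_e\{\Psi_1(x)\}=c_0\,d\cos(x/d)\sum_le_l\,\zeta\{(x-x_l)/\sigma\},$$
and let $f_e$ vanish elsewhere. A small fixed $c_0$ ensures that $|f_e'|\le1/2$. With $\varsigma(v)=\operatorname{sign}(1/2-v)$, put
$$\nu^e(dv)=\{1+(1-2u)f_e'(v_1)\varsigma(v_2)\}\,\nu(dv),\qquad C^e=(1-p_0)\nu_0+p_0\nu^e.$$
The measures $\nu^e$ and $\nu$ have the same margins, so $C^e$ is a copula. We use $C_0$ under the null and $C^e$ under the alternative, with $e$ independent of $a$.

On $W_0$ we have $(C^e-C_0)\circ\Psi=(p_0/2)f_e\circ\Psi_1$, whose squared $L_2$ norm is at least $cd^2$. Consider its inner product with $(C_\theta-C_0)\circ\Psi$. The latter function has $r$th derivatives bounded by $K^{r+1}r!$, uniformly in $\theta$. After $J$ integrations by parts in $x_1$, the inner product is at most $K(5Jd/\sigma)^J=K(5/K_2)^J$ in absolute value. This is $o(d^2)$ for large $K_2$. Hence $\Delta(C^e)\ge cd$ for every $e$.

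**Step 3: an enlarged experiment.** Give each subject label 1 with probability $p_0$, and label 0 otherwise. Draw $V$ from $\nu_0$ for label 0, and from $\nu$ or $\nu^e$ for label 1. Let $\mathcal M$ consist of:

- all covariates, schedules and labels;
- all event indicators of the label-0 subjects;
- the first-margin event indicators of the label-1 subjects.

For label-1 subjects we also reveal $\varsigma_i=\varsigma(V_{i2})$. By the choice of $\nu_2$, this sign determines all their second-margin indicators. The original data are thus a function of $\mathcal M$ and the signs.

The joint law of $(a,\mathcal M)$ is the same under both hypotheses and does not involve $e$. Under the null, the signs are independent fair coins given $(a,\mathcal M)$. Under the alternative they are independent given $(a,e,\mathcal M)$, with means
$$B_i(a,e)=\frac{f_e(v_i^+)-f_e(v_i^-)}{\nu_1\{(v_i^-,v_i^+]\}}.$$
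Here $(v_i^-,v_i^+]$ is the first side of the subject's cell, computed with $H^a$. Put $B_i=0$ for label 0.

Let $a,a'$ be independent draws from the posterior given $\mathcal M$, and let $e,e'$ be independent sign vectors. The chi-square divergence between the two conditional laws of the signs given $\mathcal M$ satisfies
$$1+\chi^2_{\mathcal M}=E\prod_i\{1+B_i(a,e)B_i(a',e')\}\le E\exp(F),\qquad F=\sum_iB_i(a,e)B_i(a',e'). \tag{B.2}$$
It suffices to bound the right side by $1+o(1)$ for $\mathcal M$ in an event of probability tending to one.

**Step 4: the posterior.** Let $\mathcal I_k$ be the set of subjects with a visit in the support of $\psi(\cdot/b-k)$. Let $\mathcal I_{kl}\subset\mathcal I_k$ contain those with some first-margin visit $t$ satisfying $|H_1^0(t)+Z_1^T\beta_1^0-x_l|\le3\sigma$. Conditions 4 and 5 and binomial tail bounds give, with probability tending to one,
$$|\mathcal I_k|\le Knb,\qquad|\mathcal I_{kl}|\le Knb\sigma\qquad\text{for all }k,l. \tag{B.3}$$

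Let $\ell(a)$ be the log-likelihood of $\mathcal M$. Each term is the logarithm of a $\nu_0$- or $\nu_1$-probability of a cell or its first side. These probabilities are bounded below, because visits are separated, $H_j'\ge1/L$, and $\nu_0\ge C_0/2$.

They are also analytic in the subject's values of $H_j(U_{jl})+Z_j^T\beta_j$, since the distribution functions of $\nu_1$ and $\nu_2$ are affine on $(2u,1-2u)$. By compactness, each term of $\ell$ has a bounded analytic extension to a fixed complex neighbourhood of those values.

Each term involves boundedly many $a_k$, and differentiation in $a_k$ contributes a factor $O(\sigma)$. On (B.3) we therefore have
$$\max_k\sum_{k'}|\partial_k\partial_{k'}\ell(a)|\le Knb\sigma^2\le K\log n\qquad\text{for complex }|a|_\infty\le2. \tag{B.4}$$
At the value of $a$ that generated the data, $\partial_k\ell$ is a sum of at most $Knb$ terms of size $O(\sigma)$. They are independent and centred given the design and labels. Hoeffding's inequality and (B.4) give, with probability tending to one,
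$$\max_k|\partial_k\ell(a)|\le K\log n\qquad\text{for complex }|a|_\infty\le2. \tag{B.5}$$

Fix $\mathcal M$ satisfying (B.3)–(B.5). The posterior density is proportional to $e^{\ell(a)}\prod_k(1-a_k^2)^J$. Its negative logarithm has Hessian at least $(2J-K\log n)I\succeq JI$ for large $K_1$. Thus (B.1) applies to $(a,a')$.

**Step 5: the phase is lost.** Each $B_i$ is a sum of at most two terms, one for each endpoint that corresponds to a visit $t$. For such a term choose $k$ with $\psi(t/b-k)=1$, and condition on the other coordinates of $a$. The conditional posterior mean of the term has the form
$$\pm c_0d\int_{-1}^1\cos(K_2Jy+\text{const})\,\zeta_*(y)\,q(y)\,dy.$$
Here $\zeta_*$ is a signed sum of disjointly supported translates of $\zeta$. The function $q$ is the conditional density of $a_k$ divided by $\nu_1\{(v_i^-,v_i^+]\}$.

By (B.5), $q$ is analytic on $|y|\le2$ and bounded there by $n^K5^J$. It has zeros of order $J$ at $\pm1$. Cauchy's estimates and Leibniz's rule give $|(\zeta_*q)^{(J)}|\le n^K(25J)^J$ on $[-1,1]$. We integrate by parts $J$ times, with no boundary terms, to get
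$$|E\{B_i(a,e)\mid\mathcal M,e\}|\le Kn^K(25/K_2)^J\le n^{-1}$$
for large $K_2$. Since $a$ and $a'$ are independent given $\mathcal M$,
$$|E(F\mid\mathcal M,e,e')|\le n^{-1}. \tag{B.6}$$

**Step 6: fluctuations.** Write $B_i(a,e)=\sum_le_lB_{il}(a)$. Then $|B_{il}|\le Kd$ and $|\partial_kB_{il}|\le K\sigma$. For fixed $i$ and $a$, these quantities are nonzero for at most two values of $l$. We have $\partial F/\partial a_k=e^TM_ke'$, where
$$M_k(l,l')=\sum_{i\in\mathcal I_k}\partial_kB_{il}(a)\,B_{il'}(a').$$
Only subjects in $\mathcal I_{kl}$ contribute to row $l$, and only those in $\mathcal I_{kl'}$ contribute to column $l'$. By (B.3), all absolute row and column sums are at most $Knb\sigma^2d\le K\sigma$. Hence $\|M_k\|_{\rm op}\le K\sigma$. The same holds for derivatives in $a_k'$.

Fix $a,a',e'$. Then $|\nabla F|^2/J=e^T\Sigma e$ for a nonnegative definite matrix $\Sigma$. There are $O(1/b)$ derivatives and $|e'|^2\le K/\sigma$, so
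$$\operatorname{tr}\Sigma\le\frac{K\sigma}{bJ}\le\frac K{\log n}.$$
The last inequality uses $s\ge1$. For a standard normal vector $N$, the bound $\cosh x\le\exp(x^2/2)$ gives
$$E_e\exp(e^T\Sigma e)=E_NE_e\exp(\sqrt2\,N^T\Sigma^{1/2}e)\le E\exp(N^T\Sigma N)\le(1-2\operatorname{tr}\Sigma)^{-1/2}.$$

Apply (B.1) for fixed $(e,e')$, use (B.6), and then average over $(e,e')$. The result is $E\exp(F)\le1+O(1/\log n)$. By (B.2), the total variation distance between the mixtures tends to zero. Hence $\mathcal R_n(cd)\to1$. ∎

## Appendix C. Proof of Theorem 2

The norm $\|\cdot\|$ is Euclidean for vectors, and is the normalized $L_2$ norm for functions on the torus $[-\pi,\pi]^2$. The generic constants do not depend on $\gamma$.

### C.1 Two lemmas

The first lemma uses Wiener's majorant argument (see Montgomery, 1994, Chapter 7).

**Lemma 1.** *Let $g$ be a real $K_0$-Lipschitz function supported in $\Omega$, with $\partial_1\partial_2g\ge-K_0$ as a distribution. Then*
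$$\big\|\big(E\,g(X)e^{-\iota k\cdot X}\big)_{k\in\mathcal K}\big\|\ge c\|g\|-K/\omega.$$

*Proof.* The measure $\mu=K_0+\partial_1\partial_2g$ is positive. It has $\hat\mu(0)=K_0$ and $\hat\mu(k)=-k_1k_2\hat g(k)$ for $k\ne0$.

Let $m=\lceil\log_2\omega\rceil$. For nonnegative integers with $i'+j'=m$, put $w(k)=(1-|k_1|2^{-i'})_+(1-|k_2|2^{-j'})_+$. These are the coefficients of a nonnegative Fejér kernel. Writing the next two sums as integrals against $\mu\otimes\mu$ shows that, for every $k^0\in\mathbb Z^2$,
$$\sum_kw(k-k^0)|\hat\mu(k)|^2\le\sum_kw(k)|\hat\mu(k)|^2\le K_0^2+4^m\|g\|^2.$$

Consider a block $2^i\le|k_1|<2^{i+1}$, $2^j\le|k_2|<2^{j+1}$ with $i+j\ge m$. Choose $i'\le i$ and $j'\le j$. The block is covered by $K2^{i+j-m}$ translates of $\{w\ge1/4\}$, so
$$\sum_{\rm block}|\hat g(k)|^2\le K2^{m-i-j}(4^{-m}+\|g\|^2).$$
Summing over blocks, the frequencies with $|k_1k_2|>\omega\log^2n$ contribute at most $K(\omega^{-2}+\|g\|^2)/\log n$ to $\|g\|^2$. Those with $|k|_\infty>\omega$ contribute at most $\|\nabla g\|^2/\omega^2$. The Fourier projection $\Pi$ onto $\mathcal K$ therefore satisfies
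$$\|g-\Pi g\|\le K/\omega+o(1)\|g\|.$$

If $q$ is the density of $X$ on $\Omega$, then
$$\|\Pi(gq)\|\,\|g\|\ge\langle gq,\Pi g\rangle\ge c\|g\|^2-K\|g\|\,\|g-\Pi g\|.$$
Parseval's identity completes the proof. ∎

The lemma applies to $g=\chi h$. Copulas are Lipschitz, $\partial_1\partial_2(C\circ\Psi)\ge0$, and $C_\theta\circ\Psi$ is smooth. The product rule then gives $\partial_1\partial_2g\ge-K_0$.

**Lemma 2.** *For each unit vector $v\in\mathbb C^{\mathcal K}$ there is a function $p_v$ with $\|p_v\|\le4$ and the following property. If $A$ is entire on $\mathbb C^2$ and $|A|\le\bar A$ on $\{|k_1|,|k_2|\le2\omega\}$, then*
$$\Big|\sum_{k\in\mathcal K}v_kA(k)e^{-\iota k\cdot x}\Big|\le\bar A\,p_v(x).$$
*Consequently, if $A$ is random and obeys this bound, and a random variable $G$ vanishes unless $X\in\Omega$, then*
$$\big\|\big(E\,GA(k)e^{-\iota k\cdot X}\big)_{k\in\mathcal K}\big\|\le K\bar A\,(EG^2)^{1/2}.$$

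*Proof.* Cauchy's estimates give $A(k)=\sum_{r_1,r_2\ge0}A_r(k_1/\omega)^{r_1}(k_2/\omega)^{r_2}$ with $|A_r|\le\bar A2^{-r_1-r_2}$. Take
$$p_v(x)=\sum_r2^{-r_1-r_2}\Big|\sum_{k\in\mathcal K}v_k(k_1/\omega)^{r_1}(k_2/\omega)^{r_2}e^{-\iota k\cdot x}\Big|.$$
Each inner sum has norm at most one, so $\|p_v\|\le4$. The second claim follows from duality, the Cauchy–Schwarz inequality and Condition 3. ∎

### C.2 Analysis of the test

**Step 1: the pilot and the weights.** Put $r_n=n^{-s/(2s+1)}=o(\sigma)$. The pilot net has log cardinality $O(r_n^{-1/s})=O(nr_n^2)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Bernstein's inequality for differences of squared losses, with a union bound over the net, gives $E|\tilde X-X|^2=O_p(r_n^2)$. The expectation is over a new subject.

Condition 3 then gives $|\tilde\beta-\beta|+\|\tilde H_j-H_j\|_{L_2}=O_p(r_n)$. The Lipschitz bound gives $\|\tilde H_j-H_j\|_\infty=O_p(r_n^{2/3})$. So, with probability tending to one,
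$$|\tilde\beta-\beta|\le\sigma,\qquad\|\tilde H_j-H_j\|_\infty+\sup|\tilde X-X|\le\sigma^{2/3}. \tag{C.1}$$

Also with probability tending to one, every third of every level-$l$ piece contains between $cnb2^{-l}$ and $Knb2^{-l}$ selected visits from $I_j$. The weights then reproduce linear functions and satisfy
$$\sum_i|w_{li}|\le K,\qquad\sum_iw_{li}^2\le\frac{K2^l}{nb},\qquad\sum_iw_i(t,z)^2\le\frac K{nb}\quad(0\le z\le1/2). \tag{C.2}$$

We condition on $I_0$ and on the covariates and visits in $I_1,I_2$, assuming these events. Let $E_*$ denote expectation over the responses in $I_1,I_2$. The variables $R_i$ are bounded and independent, with
$$\bar R_i=E_*R_i=H_j(U_{ij})+O(|\check\beta-\beta|+\sigma^{4/3}).$$
On a level-$l$ piece, $H_j$ is within $K\sigma2^{-ls}$ of a linear function. Hence
$$\Big|\sum_iw_{li}(t)\bar R_i-H_j(t)\Big|\le K\big(\sigma2^{-l}+|\check\beta-\beta|+\sigma^{4/3}\big). \tag{C.3}$$

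**Step 2: the size of the features.** Define
$$\Xi=\sup_{j,l,t}2^{-l/2}\Big|\sum_iw_{li}(t)(R_i-\bar R_i)\Big|,$$
which does not depend on $\check\beta$. The sum is linear in $t$ on each piece, so only $O(n)$ endpoints matter. Hoeffding's inequality and (C.2) give
$$pr(\Xi>y\sigma)\le Kn^{1-cy^2}. \tag{C.4}$$
Fix $y_0$ so that $\mathcal A=\{\Xi\le y_0\sigma\}$ has probability at least $1-1/n$.

Write $\phi_k=\chi(\tilde X)e^{-\iota k\cdot X}A(k)$, where $A$ is entire in $k$. For complex $|k|\le2\omega$ and $0\le z\le1/2$, the inequality $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ gives
$$|e^{\iota kH_j(t)}Q_j(k,t,z)|\le\exp\Big\{2\omega\Big|\sum_iw_i(t,z)R_i-H_j(t)\Big|+\frac{K\omega^2}{nb}\Big\}\le n^{K\gamma(1+\Xi/\sigma)}.$$
Here we used (C.2), (C.3) and $\omega\sigma=\gamma\log n$. Moreover $\sum_p|c_p|\le(4P)^P/P!\le(4e)^P$. Thus $A$ satisfies the hypothesis of Lemma 2 with
$$\bar A=(4e)^Pn^{K\gamma(1+\Xi/\sigma)}.$$
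Since $\log(4e)<2.4$, (C.4) shows that for small $\gamma$,
$$\bar A\le n^{3\varepsilon}\ \text{ on }\mathcal A,\qquad E_*\bar A^2\le n^{6\varepsilon}. \tag{C.5}$$

**Step 3: reduction to the signal, and the level.** Let $g=\chi h$. Taking expectations over a new subject, define
$$m=E\{\xi(\theta)\phi\},\qquad m^*=\big(E\,g(X)A(k)e^{-\iota k\cdot X}\big)_{k\in\mathcal K}.$$
Treat the cases $\chi_0(X)\ge\sigma^{1/3}$ and $\chi_0(X)<\sigma^{1/3}$ separately. Then (C.1) gives
$$|\chi(\tilde X)-\chi(X)|\le K\{\sigma^{1/3}\chi(X)+\sigma^{5/3}\},$$
and both cutoffs vanish unless $X\in\Omega$. By (3.1), Lemma 2 and $\varepsilon\le1/100$, on $\mathcal A$,
$$\|m-m^*\|\le Kn^{3\varepsilon}(\sigma^{1/3}\|g\|+\sigma^{4/3})=o(\|g\|+\delta),\qquad\|m^*\|\le Kn^{3\varepsilon}\|g\|. \tag{C.6}$$

For a unit vector $v$, the variable $\langle v,\xi\phi\rangle$ has second moment at most $Kn^{6\varepsilon}$ and modulus at most $Kn^{3\varepsilon}D^{1/2}$. Put $\kappa_n=n^{3\varepsilon-1/2}\log n$. Bernstein's inequality gives
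$$pr\{|\langle v,\hat m_r-m\rangle|>\kappa_n\}\le4\exp(-c\log^2n),\qquad r=3,4.$$
Apply this to the direction of $m$ and to the coordinate vectors. Then apply it conditionally on $I_3$ to the direction of $\hat m_3-m$. A union bound over the two nets gives, with probability tending to one,
$$\big|\operatorname{Re}\langle\hat m_3,\hat m_4\rangle-\|m\|^2\big|\le2\kappa_n\|m\|+D^{1/2}\kappa_n^2=o(\|m\|^2+\delta^2). \tag{C.7}$$
The last equality holds because $n\delta^{5/2}=n^{(2-s)/(4s+2)+o(1)}$ and $6\varepsilon<(2-s)/(4s+2)$.

Under the null, some $\theta\in\Theta_n$ has $\|g\|\le K/n$. For that $\theta$, (C.6) gives $\|m\|=o(\delta)$ for every $\check\beta$. By (C.7), the test accepts with probability tending to one.

**Step 4: extrapolation recovers the signal.** Suppose that $\Delta(C)\ge M\delta$. Then $\|g\|\ge cM\delta$ for every $\theta$. Fix $\check\beta\in\mathcal B_n$ within $\sigma/\log^2n$ of $\beta$, and put $\bar H_j(t,z)=\sum_iw_i(t,z)\bar R_i$.

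Within the slab containing $t$, we have $|\bar R_i-\tilde H_j(t)|\le K(b+\sigma^{2/3})$. For real $|k|\le\omega$ and $0\le z\le1/2$, it follows that
$$\sum_i\big|k\,w_i(t,z)\{\bar R_i-\tilde H_j(t)\}\big|^2\le K(b^2+\sigma^{4/3})\log n=O(n^{-1/3}).$$
By independence, $E_*Q_j$ is obtained by replacing each $R_i$ with $\bar R_i$. Therefore
$$E_*Q_j(k,t,z)=e^{-\iota k\bar H_j(t,z)}\{1+O(n^{-1/3})\}.$$

Define the phase error $\rho(z)=(\rho_1(z),\rho_2(z))$ and the entire vector-valued function $F$ by
$$\rho_j(z)=\bar H_j(U_j,z)-H_j(U_j)+Z_j^T(\check\beta_j-\beta_j),\qquad F(z)=\big(E\,g(X)e^{-\iota k\cdot X}e^{-\iota k\cdot\rho(z)}\big)_{k\in\mathcal K}.$$
The samples $I_1$ and $I_2$ are independent, so
$$\Big\|E_*m^*-\sum_pc_pF(z_p)\Big\|\le KD^{1/2}(4e)^Pn^{-1/3}\|g\|=o(\|g\|). \tag{C.8}$$

For the chosen $\check\beta$, the right side of (C.3) is at most $K\sigma2^{-l}$ for all $l\le l_*$. Summing a geometric series gives $|\rho(z)|\le K\sigma$ for complex $|z|\le3/2$. At $z=1$ the sum telescopes, and $|\rho(1)|\le K\sigma/\log^2n$. Apply Lemma 2 to $e^{-\iota k\cdot\rho(z)}$ and to $e^{-\iota k\cdot\rho(1)}-1$. This gives
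$$\sup_{|z|\le3/2}\|F(z)\|\le Kn^{K\gamma}\|g\|,\qquad\big\|F(1)-\big(E\,g(X)e^{-\iota k\cdot X}\big)_k\big\|=o(\|g\|). \tag{C.9}$$

Hermite's formula for the interpolation error reads
$$F(1)-\sum_pc_pF(z_p)=\frac1{2\pi\iota}\oint_{|z|=3/2}\frac{F(z)}{z-1}\prod_{p=0}^P\frac{1-z_p}{z-z_p}\,dz.$$
Each factor in the product has modulus at most $2/3$. The error thus has norm at most $Kn^{K\gamma}(2/3)^P\|g\|$, which is $o(\|g\|)$ when $K\gamma<\varepsilon/3$. Fix such a $\gamma$. By (C.8), (C.9) and Lemma 1, a sufficiently large $M$ gives
$$\|E_*m^*\|\ge c\|g\|\qquad\text{for all }\theta. \tag{C.10}$$

**Step 5: concentration, and the power.** Let $v=E_*m^*/\|E_*m^*\|$ and $S=\operatorname{Re}\langle v,m^*\rangle$. The responses in different slabs of $I_1$ and $I_2$ are independent. The event $\mathcal A$ is an intersection of events that each concern one slab, so they remain independent given $\mathcal A$. Since $|S|\le K\bar A\|g\|$, (C.5) shows that this conditioning changes the mean of $S$ by $O(n^{3\varepsilon-1/2}\|g\|)$.

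Changing the responses in one slab $\mathcal S$ of sample $I_j$ changes the features only when $U_j\in\mathcal S$. Within $\mathcal A$, Lemma 2 and Condition 4 bound the resulting change in $S$ by $Kn^{3\varepsilon}b\|g\|$. The squares of these $O(1/b)$ bounds sum to at most $n^{-1/10}\|g\|^2$.

The bounded differences inequality and (C.10) now give $\|m^*\|\ge S\ge c\|g\|$, except with conditional probability at most $\exp(-cn^{1/10})$. A union bound makes this simultaneous over $\Theta_n$.

For large $M$, (C.6) then gives $\|m\|\ge2\delta$ for every $\theta\in\Theta_n$. By (C.7), the test rejects with probability tending to one. ∎

## Appendix D. Proof of Proposition 3

(a) Use the decision rule of Section 3.2 with $\omega=n^{2/5}$, features $\phi_k=\chi(\tilde X)e^{-\iota k\cdot\tilde X}$, and threshold $n^{-4/5}\log^4n$. Since $\tilde\eta\in\mathcal E$, Lemmas 1 and 2 hold with $\tilde X$ in place of $X$. The inequality in (C.7) holds with $\kappa_n=n^{-1/2}\log n$, and $D^{1/2}\kappa_n^2=O(n^{-4/5}\log^{7/2}n)$. It therefore suffices to show that
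$$m=\big(E\,g(\tilde X)e^{-\iota k\cdot\tilde X}\big)_k+O_p(n^{-2/5})$$
for some $g$ satisfying the hypotheses of Lemma 1 and $c\|h\|_{L_2(W)}\le\|g\|\le\|h\|_\infty$.

If $s\ge2$ or the baselines are known, use a pilot net of mesh $n^{-2/5}$. Then $E|\tilde X-X|^2=O_p(n^{-4/5})$. The claim follows with $g=\chi h$ from (3.1) and the Lipschitz property of $h$.

Now suppose that $s<2$ and there are no covariates. Then $X=\Gamma(\tilde X)$, where $\Gamma_j=H_j\circ\tilde H_j^{-1}$ is increasing and bi-Lipschitz. On (C.1) it is uniformly close to the identity. The function $g=\chi\cdot(h\circ\Gamma)$ has the required properties, and the remainder in (3.1) is $O(\sigma^{4/3})=o(n^{-2/5})$.

(b) Use Steps 2 and 3 of Appendix B with $a=0$, $\sigma=n^{-2/5}$ and
$$f_e\{\Psi_1(x)\}=c_0\sigma\sum_le_l\,\zeta\{(x-x_l)/\sigma\}.$$
Now $\zeta\ne0$ is a fixed smooth function supported in $(-1,1)$, with $\int\zeta=\int x\zeta=0$. The inner products with $(C_\theta-C_0)\circ\Psi$ are $O(\sigma^3)$, so $\Delta(C^e)\ge cc_0\sigma$.

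With probability tending to one, at most $Kn\sigma$ subjects have $B_{il}\ne0$ for each $l$. Then $F=e^TM_0e'$ in (B.2), and the row and column sums give $\|M_0\|_{\rm op}\le Kc_0^2n\sigma^3$. Hence
$$1+\chi^2_{\mathcal M}\le E\exp(|M_0e'|^2/2)\le\exp(Kc_0^4n^2\sigma^5)=\exp(Kc_0^4).$$
Choosing $c_0$ small completes the proof. ∎
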